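# Double Fairness without an Outcome Model: Learning a Fair Policy Can Be Easier than Auditing One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is doubly fair if people with the same covariates but different sensitive attributes face the same action probabilities and can expect the same outcome. The available guarantee for learning such policies needs a consistent estimate of the outcome regression. We determine what is possible without one. Suppose that the sensitive attribute is binary, outcomes are bounded, overlap holds, and the covariates take $k$ values with an arbitrary unknown distribution. If a class of $2^v$ policies, $v<k$, contains a fair one, then the worst-case minimax outcome unfairness from $n$ observations is, up to constants,
$$\min\Big\{1,\ \frac kn\Big(\frac{v\min(n,k)}{k^2}\Big)^{1/(2m)}\Big\}.$$
The same formula with $v=1$ gives the smallest unfairness that an audit can detect. We compute the integer $m$ for any fixed number of actions and three study designs. With observational data and two actions, it is $6$ for learning a doubly fair policy, $7$ for outcome fairness alone, and $8$ for auditing a randomized policy. For fixed class size and small fixed accuracy, these tasks need about $k^{10/11}$, $k^{12/13}$ and $k^{14/15}$ observations. We also treat classes with no exactly fair policy, up to a factor $k^{o(1)}$, and continuous covariates of low smoothness.

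## 1 Introduction

Fairness in decision-making concerns both what a policy does and what happens as a result. Bian et al. (2026) formalize these as *action fairness* and *outcome fairness*, and call a policy doubly fair when it has both properties. Action fairness can be read off the policy. Outcome fairness is an equation between unknown regression functions, and it must hold at every covariate value.

Their method estimates these regression functions and plugs them into a fairness metric, so its guarantee requires the estimates to be consistent. This can be demanding in the applications that motivate the framework. An insurer that crosses age, region, vehicle and coverage can have more rating cells than customers. With $k$ cells and no model linking them, consistent regression needs $n\gg k$ observations. In observational data, even an average treatment effect needs $n\gg k/\log k$ (Zeng et al., 2024). A parametric model removes this difficulty, but the fairness guarantee then depends on that model being correct.

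Three questions follow. Can outcome fairness be achieved when the outcome regression cannot be estimated? Can a regulator verify it from the same data? Does the additional requirement of action fairness make learning harder?

We answer these questions for a binary sensitive attribute, bounded outcomes and a finite policy class that contains a fair policy. Overlap is the only other condition on the distribution. All the rates are given by one formula, in which the task and the study design enter through an integer $m$ that we call the *order*. It is the number of individuals with identical covariates who must be examined together to obtain the information the task needs.

With observational data and two actions, the order is six for learning a doubly fair policy and eight for auditing a randomized policy. So if the class has $2^v$ members and
$$v^{1/11}k^{10/11}\ll n\ll k^{14/15},$$
we can select a policy that is exactly action fair and whose outcome unfairness tends to zero. At the same sample size, no test can tell whether a fair coin toss is exactly outcome fair or unfair by a constant amount. If the candidate policies may use the sensitive attribute, the learning order rises to seven. In this sense double fairness, when attainable, is easier to learn than outcome fairness alone.

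Both halves of the argument are algebraic. For the upper bound, we compare two lotteries by subtracting from one the largest possible multiple of the other. This removes an action from one factor of the comparison, and saves two observations when both lotteries are group-blind. For the lower bound, we show that no polynomial of smaller degree separates the environments in which two nearby policies are fair. The method also gives the sample complexity of testing any conditional hypothesis defined by one irreducible polynomial equation with a nonsingular interior solution.

***Related Literature.*** Policy learning usually targets the value, which is linear in the outcome regression (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Fairness-aware versions include Nabi et al. (2019), Viviano and Bradic (2023) and Fang et al. (2023), and Xue et al. (2026) give minimax rates for bandits with Lipschitz-fair actions. Cherian and Candès (2024) develop inference for audits of subgroup performance. Our criteria and metrics are those of Bian et al. (2026), who give upper bounds in terms of the regression error and no minimax lower bounds.

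The closest technical work is Canonne et al. (2018). They show that testing conditional independence of two binary variables given a $k$-valued variable takes about $k^{6/7}$ observations; see also Neykov et al. (2021) and Seyfried et al. (2025). We borrow their use of unbiased polynomial estimates within strata. We also use their lower-bound scheme, which builds on Diakonikolas and Kane (2016) and hides moment-matched light strata among heavier ones. The duality between moment matching and polynomials is classical (Lepski et al., 1999; Wu and Yang, 2016), and Aronow and Lopatto (2026) use moment matching for variance estimation under rough designs. Our selection rule has the min–max form of Baraud et al. (2017). What is new here is the reduced-degree comparison, the determination of the orders, and the resulting rates.

Our separation reverses a familiar ordering. Testing is no harder than proper learning when hypotheses are cheap to check (Goldreich et al., 1998), and the optimal value of a linear bandit can be estimated before a good policy can be learned (Kong et al., 2020). A precedent in our direction is Xie and Jiang (2021), who select a value function by pairwise comparisons without estimating its Bellman error.

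***Organization.*** Section 2 sets out the model and the tasks. Section 3 introduces the order and the learning procedure. Section 4 states the minimax rates, and Section 5 discusses their scope. All proofs are in the Supplemental Materials.

## 2 Preliminary

We observe $n$ independent copies of $(X,S,A,R^{(1)},Y)$. Here $S\in\{0,1\}$ is the sensitive attribute, $A\in\{0,\dots,L-1\}$ is the action, $L\ge2$, $R^{(1)}$ is the reward, and $Y$ is the outcome on which fairness is judged. Except in Theorem 3, $X$ takes values in $\{1,\dots,k\}$, which we call *profiles*. The probabilities $p_x=P(X=x)$ are unknown and arbitrary.

We call $J=(S,A)$ the *arm*. Write $f_j(x)=\mathbb E(Y\mid J=j,X=x)$ and $f(x)=(f_j(x))_j\in\mathbb R^{2L}$.

**Assumption 2.1 (Boundedness and Overlap).** $|Y|\le1$, and $P(J=j\mid X=x)\ge\eta$ for all $j$ and $x$, where $\eta\in(0,1/(2L))$ is a known constant.

As usual, $f$ has a causal interpretation when there is no unmeasured confounding.

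### 2.1 Policy Learning

A policy $\pi$ chooses action $a$ with probability $\pi(a\mid s,x)$, and its value is $V(\pi)=\mathbb E^\pi R^{(1)}$. It is *blind* if it does not depend on $s$, and *constant* if it does not depend on $x$.

A study design partitions the arms into $B$ *blocks*. If $b(j)$ is the block of arm $j$, then
$$P(J=j\mid X=x)=u_{b(j)}(x)\,\omega_j(x).$$
The block probabilities $u_b(x)$ are unknown. The within-block probabilities $\omega_j(x)$ are given to the analyst. We consider three designs.

- **Observational study** ($B=2L$). Each arm is its own block, so nothing is known.
- **Randomized trial** ($B=2$). The blocks are the two groups, so $P(A\mid S,X)$ is known.
- **Known design** ($B=1$). Both $P(A\mid S,X)$ and $P(S\mid X)$ are known.

### 2.2 Fairness Notions

The *contrast* of a policy is the vector $z_\pi(x)\in\mathbb R^{2L}$ whose entry at arm $(s,a)$ is $(2s-1)\pi(a\mid s,x)$. It satisfies $\|z_\pi(x)\|_1=2$. The outcome gap at $x$ is
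$$g_\pi(x)=z_\pi(x)\cdot f(x)=\mathbb E^\pi(Y\mid S=1,x)-\mathbb E^\pi(Y\mid S=0,x).$$

**Definition 1 (Bian et al., 2026).** The equal opportunity metrics for actions and outcomes are
$$\Delta_1(\pi)=\tfrac12\,\mathbb E\sum_a\{\pi(a\mid1,X)-\pi(a\mid0,X)\}^2,\qquad \Delta_2(\pi)=\mathbb E\,g_\pi(X)^2 .$$
A policy is outcome fair if $\Delta_2(\pi)=0$, and doubly fair if also $\Delta_1(\pi)=0$.

Every blind policy has $\Delta_1=0$, and every policy has $\Delta_2\le4$.

### 2.3 Research Goal

We study three learning tasks over a class $\Pi$, and one testing task.

- **Double fairness (DF).** Every policy in $\Pi$ is blind.
- **Outcome fairness (OF).** The policies in $\Pi$ are arbitrary.
- **Double fairness with known direction (DF+).** This is DF with $L=2$, under the restriction that for all $x$
$$\tau(x):=f_{(1,1)}(x)-f_{(1,0)}(x)-f_{(0,1)}(x)+f_{(0,0)}(x)\ge0.$$
Treatment is thus known to help group 1 at least as much as group 0.
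- **Audit (AU).** Decide whether a given policy is outcome fair.

For a learning task, an integer $v\ge1$ and a tolerance $t\in[0,1]$, define
$$\mathcal R(t)=\sup_{|\Pi|\le2^v}\ \inf_{\hat\pi}\ \sup_{P:\ \min_{\pi\in\Pi}\Delta_2(\pi)\le t}\mathbb E\,\Delta_2(\hat\pi).$$
Here $P$ satisfies Assumption 2.1 and any restriction of the task. The estimator may return any policy, including one outside $\Pi$. Our upper bounds use $\hat\pi\in\Pi$, so in DF and DF+ they come with $\Delta_1(\hat\pi)=0$.

For the audit, $\mathcal A(t)$ is the infimum of those $\epsilon$ for which every policy $\pi$ admits a test of $\Delta_2(\pi)\le t$ against $\Delta_2(\pi)\ge\epsilon$ with both error probabilities at most $1/4$. Our goal is to determine $\mathcal R(t)$ and $\mathcal A(t)$.

## 3 Double Fairness Learning without an Outcome Model

**Definition 2 (Order).** The order $m$ of a task is given by Table 1.

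| Design | DF+ | DF | OF | AU |
|---|---|---|---|---|
| Known design | 1 | 2 | 2 | 2 |
| Randomized trial | 2 | 4 | 4 | 4 |
| Observational study | 4 | $4L-2$ | $4L-1$ | $4L$ |

*Table 1: Orders. In every design, $m=B$ for DF+ and $m=2B$ for AU.*

Section 3.1 shows that $m-1$ observations from a profile can be uninformative. Section 3.2 shows how to use $m$ of them.

### 3.1 Existence of Indistinguishable Environments

For the lower bounds, take $Y\in\{-1,1\}$ and $\omega_j\equiv\omega=B/(2L)$. A profile is then described by its *type* $(u,f)$, under which an observation equals $(j,y)$ with probability
$$u_{b(j)}\,\omega\,(1+yf_j)/2. \tag{1}$$
The types allowed by Assumption 2.1 form the set $\Theta=\mathcal U\times[-1,1]^{2L}$, where $\mathcal U=\{u:\sum_bu_b=1,\ u_b\ge2L\eta/B\}$.

**Proposition 1.** For each task and design, there are finitely supported probability measures $\mu_0,\mu_1$ on $\Theta$ with the following properties.

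(a) We have $\int u^\alpha f^{\alpha'}d\mu_0=\int u^\alpha f^{\alpha'}d\mu_1$ for all multi-indices with $|\alpha|\le m-1$ and $\sum_{j\in b}\alpha'_j\le\alpha_b$ for every block $b$.

(b) For a learning task, there are constant policies $\pi^0,\pi^1$ such that $z_{\pi^\theta}\cdot f=0$ almost surely under $\mu_\theta$. They are blind in DF and DF+, and in DF+ both measures satisfy $\tau\ge0$. Moreover, for some $c_0>0$, every policy contrast $z$ satisfies
$$\int(z\cdot f)^2d\mu_0+\int(z\cdot f)^2d\mu_1\ge c_0.$$

(c) For AU, let $\pi^0$ be the uniform lottery. Then $z_{\pi^0}\cdot f=0$ almost surely under $\mu_0$, while $\int(z_{\pi^0}\cdot f)^2d\mu_1>0$.

By (1) and (a), up to $m-1$ individuals who share a type drawn from $\mu_\theta$ have a joint law that does not depend on $\theta$. Yet by (b) and (c), the two environments call for different decisions.

### 3.2 Policy Learning with Peeled Contrasts

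Let $z\in\mathbb R^{2L}$, and let $b_1,\dots,b_r$ be distinct blocks that cover its support. From $r$ observations with profile $x$, form
$$U(z)=\prod_{i=1}^r\mathbb 1\{J_i\in b_i\}\ \sum_{i=1}^r\frac{z_{J_i}Y_i}{\omega_{J_i}(x)}.$$
By independence,
$$\mathbb E\,U(z)=\Big\{\prod_{i=1}^ru_{b_i}(x)\Big\}\,z\cdot f(x),\qquad |U(z)|\le\|z\|_1/\eta. \tag{2}$$
So $B$ observations estimate a positive multiple of $g_\pi(x)$, and $2B$ observations estimate a positive multiple of $g_\pi(x)^2$. This gives an audit. A learner can use fewer, because it only has to compare $\pi$ with a competitor $\pi'$.

**Definition 3 (Peeled Contrast).** At each profile, let
$$\vartheta=\min_{(s,a):\,\pi'(a\mid s,x)>0}\frac{\pi(a\mid s,x)}{\pi'(a\mid s,x)}\in[0,1],\qquad z_{\pi,\pi'}=z_\pi-\vartheta z_{\pi'}.$$

The peeled contrast has $\ell_1$ norm $2(1-\vartheta)$. It vanishes on the minimizing arm, and on two arms if both policies are blind. In DF and OF, its support is therefore covered by $m-B$ blocks in every design. We fix such a list of blocks for each $(\pi,\pi',x)$. If the competitor is fair at $x$, then
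$$z_{\pi,\pi'}\cdot f=g_\pi-\vartheta g_{\pi'}=g_\pi,$$
so peeling leaves the gap unchanged.

**Example 1.** Suppose that two blind policies treat with probabilities $\pi(1\mid x)>\pi'(1\mid x)$. Then $z_{\pi,\pi'}\cdot f=(1-\vartheta)(f_{(1,1)}-f_{(0,1)})$. An observational comparison uses six people: one from each of the four arms, and a second treated person from each group.

Let $N_x$ be the number of observations with profile $x$. Divide them into $n_x=\lfloor N_x/m\rfloor$ batches of size $m$. In each batch, compute $U(z_\pi)$ from the first $B$ observations and $U(z_{\pi,\pi'})$ from the other $m-B$. Let $\bar U_x$ and $\bar U_x'$ be the respective averages over batches, and put
$$T_0(\pi,\pi')=\sum_{x:\,n_x\ge1}n_x\bar U_x\bar U_x',\qquad T(\pi,\pi')=T_0(\pi,\pi')-T_0(\pi',\pi).$$

**Algorithm 1.** *Input:* the data, the class $\Pi$ and a slack $\kappa\ge0$.

1. Compute $\Gamma(\pi)=\max_{\pi'\in\Pi}T(\pi,\pi')$ for each $\pi\in\Pi$.
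2. Set $\hat\Pi=\{\pi\in\Pi:\Gamma(\pi)\le\min_\Pi\Gamma+\kappa\}$.
3. Return any $\hat\pi\in\hat\Pi$, for example the maximizer of a value estimate $\hat V$.

For DF+, we add to the DF statistic $T(\pi,\pi')$ the antisymmetric term
$$T^+(\pi,\pi')=\sum_{x:\,N_x\ge B}\operatorname{sgn}\{\pi(1\mid x)-\pi'(1\mid x)\}\,U(z_\pi+z_{\pi'}),$$
computed from the first $B$ observations of each profile. For AU, we use $T_0$ with $m=2B$ and with $z_\pi$ in both halves of each batch, and reject when it is large.

## 4 Theoretical Results

Write $K=\min(n,k)$ and
$$\rho_m(t,v)=\min\Big\{1,\ t+\frac kn\Big(\frac{nt+\sqrt{vK}}{k}\Big)^{1/m}\Big\}.$$
Unless stated otherwise, $n_0$ and all implicit constants depend only on $L$ and $\eta$.

**Theorem 1 (Minimax Rates).** Suppose that Assumption 2.1 holds, $n,k\ge n_0$ and $1\le v<k$. For every task and design in Table 1, with $m$ its order,
$$\mathcal R(0)\asymp\rho_m(0,v)=\min\Big\{1,\frac kn\Big(\frac{vK}{k^2}\Big)^{1/(2m)}\Big\},\qquad \mathcal A(0)\asymp\rho_m(0,1).$$
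Algorithm 1 with $\kappa=0$ attains the learning rates. The audit lower bound already holds for the uniform lottery.

Reaching unfairness $\epsilon$, for $\epsilon$ below a small constant, therefore takes
$$n\asymp\min\Big\{\frac{v^{1/(2m-1)}\,k^{1-1/(2m-1)}}{\epsilon^{2m/(2m-1)}},\ \frac{v^{1/(2m)}\,k^{1-1/(2m)}}{\epsilon}\Big\}$$
observations. Table 2 shows the dependence on $k$.

| Design | DF+ | DF | OF | AU |
|---|---|---|---|---|
| Known design | $1$ | $k^{2/3}$ | $k^{2/3}$ | $k^{2/3}$ |
| Randomized trial | $k^{2/3}$ | $k^{6/7}$ | $k^{6/7}$ | $k^{6/7}$ |
| Observational study | $k^{6/7}$ | $k^{10/11}$ | $k^{12/13}$ | $k^{14/15}$ |

*Table 2: Sample complexity for two actions, fixed $v$ and small fixed $\epsilon$.*

Every entry is polynomially smaller than the cost of estimating $f$. In an observational study, selecting among $2^v$ blind policies, one of which is fair, is cheaper than auditing a single randomized policy whenever $v\ll k^{4/15}$. With a known design and a known direction, the risk is $O(\sqrt{v/n})$ however large $k$ is.

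**Remark 1 (Value).** Consider DF or OF with $t=0$. Fix $\xi>0$ and take $\kappa=C_1\{\sqrt{(v+\xi)K}+v+\xi\}$, with $C_1$ as in Lemma 1. The rate is unchanged, and $\hat\Pi$ contains every outcome-fair member of $\Pi$ with probability at least $1-4e^{-\xi}$. On that event, maximizing $\hat V$ over $\hat\Pi$ gives
$$V(\hat\pi)\ge\max_{\pi\in\Pi:\,\Delta_2(\pi)=0}V(\pi)-2\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|.$$
If $P(A\mid S,X)$ is known and rewards are bounded, inverse probability weighting makes the last term $O_p(\sqrt{v/n})$.

The class may contain no exactly fair policy. The same order governs this case.

**Theorem 2 (Approximate Fairness).** Under the conditions of Theorem 1, consider DF, OF or AU in any design. For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $t\in[0,1]$,
$$c_\gamma k^{-\gamma}\rho_m(t,v)\le\mathcal R(t)\lesssim\rho_m(t,v),\qquad c_\gamma k^{-\gamma}\rho_m(t,1)\le\mathcal A(t)\lesssim\rho_m(t,1).$$
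Algorithm 1 with $\kappa=0$ attains the learning upper bound without knowing $t$.

When $n\le k$, the contribution of $t$ to the upper bound vanishes if $t\ll(n/k)^{m-1}$. The lower bound shows that this tolerance is essentially the largest one compatible with a polynomial rate.

**Remark 2 (Infinite Classes).** For two actions, a class of VC-subgraph dimension $v_0$ has a $1/n$-net in the supremum norm of log-size $O\{v_0\log(nk)\}$ (Haussler, 1995). Theorem 2 applied to the net gives the DF and OF upper bounds with $v\asymp v_0\log(nk)$, provided this is below $k$.

### 4.1 Continuous Covariates and Other Conditional Hypotheses

The separation does not depend on exact ties among covariates. It also occurs in a Hölder model with unrestricted propensities.

**Assumption 4.1 (Low Smoothness).** $X$ has a density between $1/2$ and $2$ on $[0,1]^d$. For a known $\beta\in(0,1]$ with $\beta<d/4$, every $f_j$ satisfies $|f_j(x)-f_j(x')|\le\|x-x'\|_\infty^\beta$.

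**Theorem 3 (Continuous Covariates).** Define $\mathcal R$ and $\mathcal A$ over the distributions satisfying Assumptions 2.1 and 4.1. Let $n\ge n_0$, $1\le v\le n^{1-4\beta/d}$ and $t\in[0,1]$. For DF, OF and AU in any design,
$$\mathcal R(t)\asymp t+\Big(\frac v{n^m}\Big)^{\frac{2\beta}{4\beta+(m-1)d}},\qquad \mathcal A(t)\asymp t+n^{-\frac{2m\beta}{4\beta+(m-1)d}} .$$
The constants may also depend on $\beta$ and $d$.

For an observational study with two actions, fixed $v$ and $t=0$, the DF rate is $n^{-12\beta/(4\beta+5d)}$. The audit rate is the slower $n^{-16\beta/(4\beta+7d)}$. Both exponents are more than twice the exponent $\beta/(2\beta+d)$ in the plug-in error bound of Bian et al. (2026).

The audit result is not specific to fairness. Let $W$ take values in a fixed finite set, and let $q(x)$ be its conditional distribution given $X=x\in\{1,\dots,k\}$. We place no restriction on $p$ or $q$.

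**Theorem 4 (Polynomial Hypotheses).** Let $F$ be an irreducible homogeneous real polynomial. Suppose that $F(q^\circ)=0$ and $\nabla F(q^\circ)\ne0$ for some strictly positive probability vector $q^\circ$. For $n,k\ge n_0$, the critical $\epsilon$ for testing $\mathbb E F\{q(X)\}^2=0$ against $\mathbb E F\{q(X)\}^2\ge\epsilon$ satisfies
$$\epsilon\asymp\rho_m(0,1),\qquad m=2\deg F.$$
Here $n_0$ and the constants depend only on $F$.

Taking $F=q_1-q_2$ reproduces the exponents $2/3$ and $3/4$ of two-sample testing in Hellinger distance (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). The $2\times2$ determinant reproduces the exponents $6/7$ and $7/8$ of Canonne et al. (2018). Absence of three-factor interaction in stratified $2\times2\times2$ tables is a quartic equation, so its exponents are $14/15$ and $15/16$.

## 5 Discussion

When the policy class contains a fair policy, outcome fairness can be achieved with far less data than is needed to estimate the outcome regression. In observational studies it can also be achieved with less data than an audit of a randomized policy needs. The existence of a fair candidate is essential to this gain, and Theorem 2 quantifies how the gain disappears as that condition fails.

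The results have limits. They concern the equal opportunity notion and two groups, and they do not give additive regret bounds along the whole Pareto fairness set. The constants are not optimized and grow exponentially with $m$, Algorithm 1 compares all pairs of policies, and we report no numerical study. Removing the factor $k^{-\gamma}$ from Theorem 2 and extending Theorem 3 to $1<\beta<d/4$ are left open.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89, 133–161.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 425–517.

Bian, Z., Wang, L., Shi, C. and Qi, Z. (2026). Double fairness policy learning: Integrating action fairness and outcome fairness in decision-making. arXiv:2601.19186.

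Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

Cherian, J. J. and Candès, E. J. (2024). Statistical inference for fairness auditing. *Journal of Machine Learning Research*, 25.

Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? *SODA*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Fang, E. X., Wang, Z. and Wang, L. (2023). Fairness-oriented learning for optimal individualized treatment rules. *Journal of the American Statistical Association*, 118, 1733–1746.

Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 653–750.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217–232.

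Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Annals of Statistics*, 11, 286–295.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 591–616.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*. arXiv:1912.06111.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Nabi, R., Malinsky, D. and Shpitser, I. (2019). Learning optimal fair policies. *ICML*.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics*, 49, 2151–2177.

Seyfried, J., Sen, S. and Tomamichel, M. (2025). Testing (conditional) mutual information. *COLT*. arXiv:2506.03894.

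Viviano, D. and Bradic, J. (2023). Fair policy targeting. *Journal of the American Statistical Association*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Xue, G., Wang, F., Jiang, F., Zhao, Z. and Yu, Y. (2026). Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# Supplemental Materials

## A Proofs and Auxiliary Lemmas

The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

### A.1 Proof of Proposition 1

For a nonzero polynomial $G(f)$, define its *weight* $\operatorname{wt}(G)$ as the sum, over blocks $b$, of its total degree in the variables $\{f_j:j\in b\}$. Weights add under multiplication.

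Let $\mathcal V$ be the span of the monomials $u^\alpha f^{\alpha'}$ with $|\alpha|=m-1$ and $\sum_{j\in b}\alpha_j'\le\alpha_b$ for all $b$. Since $\sum_bu_b=1$ on $\Theta$, the constant $1$ and every monomial in (a) agree on $\Theta$ with members of $\mathcal V$. Each $Q\in\mathcal V$ has the form
$$Q=\sum_{|\alpha|=m-1}u^\alpha Q_\alpha(f),\qquad \operatorname{wt}(Q_\alpha)\le m-1\ \text{ whenever }Q_\alpha\ne0. \tag{A.1}$$
Because $2L\eta<1$, the cone over $\mathcal U$ has nonempty interior. The monomials $u^\alpha$ in (A.1) are therefore linearly independent on $\mathcal U$.

Steps 1–3 treat the learning tasks.

*Step 1: a line of policies.* For small $\delta\ge0$, let $\pi_\delta(a\mid s)=(1+\delta\chi_{(s,a)})/L$. In DF and DF+, take $\chi_{(s,a)}=a-(L-1)/2$. In OF, take $2L$ distinct numbers that sum to zero within each group.

Write $z_{\pi_\delta}\cdot f=\ell(f)+\delta\ell'(f)$, and let $H_\delta$ be the kernel of this form. The forms $\ell$ and $\ell'$ are linearly independent, and $\operatorname{wt}(\ell)=B$. For $\delta>0$ we have $H_0+H_\delta=\mathbb R^{2L}$ and $H_0\cap H_\delta=\mathcal N:=\ker\ell\cap\ker\ell'$.

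We claim that in DF and OF,
$$\text{every nonzero polynomial }G\text{ vanishing on }\mathcal N\text{ has }\operatorname{wt}(G)\ge m-B. \tag{A.2}$$
Let $\mathcal J$ be the set of variables that occur in $G$. The projection of $\mathcal N$ to $\mathbb R^{\mathcal J}$ is not onto, since otherwise $G=0$. So some nonzero linear form in these variables vanishes on $\mathcal N$, and it must equal $a_1\ell+a_2\ell'$ for some $a_1,a_2$.

The coefficient of this form at arm $j$ is $\pm(a_1+a_2\chi_j)/L$, which vanishes on at most one level set of $\chi$. A level set is one arm in OF, and the two arms of one action in DF. Thus $\mathcal J$ meets at least $2L-1$ or $2L-2$ blocks, respectively, in an observational study. It meets every block in the other two designs. This proves (A.2).

*Step 2: no polynomial separates.* Let $Z_\delta=\{(u,f)\in\Theta:f\in H_\delta\}$, with the additional condition $\tau\ge0$ in DF+. We claim that for some small $\delta>0$,
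$$Q\in\mathcal V,\quad Q\ge0\text{ on }Z_0,\quad Q\le0\text{ on }Z_\delta\quad\Longrightarrow\quad Q=0. \tag{A.3}$$
Suppose not. Take $\delta_i\downarrow0$ and counterexamples $Q^{(i)}$ of unit norm. Along a subsequence, they converge to some $Q\ne0$.

Consider the $f\in H_0$ that lie in the open cube $(-1,1)^{2L}$ and, in DF+, satisfy $\tau>0$. They form a nonempty relatively open subset of $H_0$; in DF+ this holds because $\tau=4\ell'$. For such $f$ and any $u\in\mathcal U$, the point $(u,f)$ lies in $Z_0$ and is a limit of points of $Z_{\delta_i}$. Hence $Q(u,f)=0$. It follows that every $Q_\alpha$ vanishes on $H_0$, so $Q_\alpha=\ell\,G_\alpha$ for a polynomial $G_\alpha$.

Choose $\alpha$ with $Q_\alpha\ne0$. In DF+ we obtain $\operatorname{wt}(Q_\alpha)\ge B=m$, which contradicts (A.1).

In DF and OF, fix $u\in\mathcal U$ and a point $f\in\mathcal N$ in the open cube. The function $Q^{(i)}(u,\cdot)$ vanishes at $f$. It has a local minimum there along $H_0$ and a local maximum along $H_{\delta_i}$. These subspaces span $\mathbb R^{2L}$, so $\nabla_fQ^{(i)}(u,f)=0$. Passing to the limit gives $\nabla Q_\alpha(f)=0$. On $\mathcal N$ we have $\nabla Q_\alpha=G_\alpha\nabla\ell$, so $G_\alpha$ vanishes on $\mathcal N$. By (A.2), $\operatorname{wt}(Q_\alpha)\ge B+(m-B)=m$. This again contradicts (A.1), and (A.3) follows.

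*Step 3: duality.* In the dual space of $\mathcal V$, take the convex cone generated by evaluations at points of $Z_0$ and by the negatives of evaluations at points of $Z_\delta$. By (A.3), this cone lies in no closed half-space. It is therefore the whole dual space.

Choose finitely supported positive measures $\nu_0$ on $Z_0$ and $\nu_1$ on $Z_\delta$ whose $f$-components span $H_0$ and $H_\delta$. By the previous paragraph, there are finitely supported nonnegative measures $\nu_0'$ on $Z_0$ and $\nu_1'$ on $Z_\delta$ with $\nu_1-\nu_0=\nu_0'-\nu_1'$ as functionals on $\mathcal V$. Then $\nu_0+\nu_0'$ and $\nu_1+\nu_1'$ agree on $\mathcal V$, and in particular have equal mass. Normalize them to obtain $\mu_0$ and $\mu_1$, and set $\pi^0=\pi_0$ and $\pi^1=\pi_\delta$.

The quadratic form in (b) is positive definite because $H_0+H_\delta=\mathbb R^{2L}$. Since contrasts have $\ell_1$ norm $2$, the constant $c_0$ exists.

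*Step 4: the audit.* Suppose that $Q\in\mathcal V$ is nonnegative on $Z_0$ and nonpositive on $\Theta$. Then $Q$ and $\nabla_fQ$ vanish whenever $f\in H_0$ lies in the open cube. So $\ell^2$ divides every $Q_\alpha$. As $\operatorname{wt}(\ell^2)=2B=m$, (A.1) forces $Q=0$. Now repeat Step 3 with $\Theta$ in place of $Z_\delta$, taking $\nu_1$ to charge a point where $\ell\ne0$. ∎

### A.2 Proof of the Upper Bounds in Theorems 1 and 2

For $\xi>0$, write
$$\kappa_\xi=\sqrt{(v+\xi)K}+v+\xi,\qquad D(\pi)=\sum_xn_x\,g_\pi(x)^2,\qquad\lambda_x=np_x.$$

**Lemma 1 (Comparison).** In DF and OF, with probability at least $1-4e^{-\xi}$,
$$T(\pi,\pi')\ge c_1D(\pi)-C_1D(\pi')-C_1\kappa_\xi\qquad\text{for all }\pi,\pi'\in\Pi. \tag{A.4}$$
In AU, with the same probability and with $v=1$,
$$c_1D(\pi)-C_1\kappa_\xi\le T_0\le C_1D(\pi)+C_1\kappa_\xi.$$

*Proof.* Condition on $X_1,\dots,X_n$. Let $a_x$ and $a_x'$ be the means of $\bar U_x$ and $\bar U_x'$. By (2), $|a_x|\le|g_\pi|$ and $|a_x'|\le|g_\pi|+|g_{\pi'}|$, and
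$$a_xa_x'=w\,g_\pi(g_\pi-\vartheta g_{\pi'})\qquad\text{for some }w\in[\eta^m,1].$$
Let $w'$ and $\vartheta'$ be the corresponding quantities for the reversed pair. The mean contribution of profile $x$ to $T(\pi,\pi')$ is $n_x$ times
$$wg_\pi^2-w'g_{\pi'}^2+(w'\vartheta'-w\vartheta)g_\pi g_{\pi'}\ \ge\ \tfrac12\eta^mg_\pi^2-(1+\eta^{-m})g_{\pi'}^2. \tag{A.5}$$

Put $\zeta_x=\sqrt{n_x}(\bar U_x-a_x)$ and $\zeta_x'=\sqrt{n_x}(\bar U_x'-a_x')$. These variables are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $\varsigma^2=4/\eta^2$. We have
$$T_0(\pi,\pi')-\sum_xn_xa_xa_x'=\sum_x\sqrt{n_x}\,(a_x\zeta_x'+a_x'\zeta_x)+\sum_x\zeta_x\zeta_x'.$$
The first sum is sub-Gaussian with variance proxy at most $C\{D(\pi)+D(\pi')\}$. The second has at most $K$ independent terms, and for $y^2\varsigma^4\le1/2$,
$$\mathbb E e^{y\zeta_x\zeta_x'}\le\mathbb E e^{y^2\varsigma^2\zeta_x^2/2}\le(1-y^2\varsigma^4)^{-1/2}\le e^{y^2\varsigma^4}.$$

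Apply Chernoff bounds and a union bound over at most $4^v$ ordered pairs. With probability at least $1-4e^{-\xi}$, every deviation is at most
$$C\sqrt{(v+\xi)\{D(\pi)+D(\pi')\}}+C\kappa_\xi .$$
The first term is at most $\frac18\eta^m\{D(\pi)+D(\pi')\}+C(v+\xi)$. Together with (A.5), this gives (A.4). In AU, $a_xa_x'=wg_\pi^2$, and the same deviation bound applies. ∎

**Lemma 2 (Occupancy).** Let $n\ge m$ and $h_x\in[0,4]$. Each of the following holds with probability at least $1-e^{-\xi}$:
$$\sum_x\lfloor N_x/m\rfloor h_x\ge c\sum_x\min(\lambda_x,\lambda_x^m)h_x-4\xi,$$
$$\sum_x\mathbb 1\{N_x\ge m\}h_x\ge c\sum_x\min(1,\lambda_x^m)h_x-4\xi.$$

*Proof.* Split the sample into $m$ parts of size at least $n/(2m)$. Requiring profile $x$ to appear in each part gives
$$P(N_x\ge m)\ge(1-e^{-\lambda_x/(2m)})^m\ge c\min(1,\lambda_x^m).$$
Hence
$$\mathbb E e^{-\lfloor N_x/m\rfloor}\le\mathbb E e^{-\mathbb 1\{N_x\ge m\}}\le e^{-c\min(1,\lambda_x^m)}.$$
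Also, $\mathbb E e^{-\lfloor N_x/m\rfloor}\le e\,\mathbb E e^{-N_x/m}\le\exp\{1-\lambda_x(1-e^{-1/m})\}$. Using the first bound for bounded $\lambda_x$ and the second for large $\lambda_x$ gives
$$\mathbb E e^{-\lfloor N_x/m\rfloor}\le e^{-c\min(\lambda_x,\lambda_x^m)}.$$

Multinomial counts are negatively associated, so the mean of a product of nonnegative decreasing functions of distinct counts is at most the product of the means (Joag-Dev and Proschan, 1983). Let $M_x$ be either $\lfloor N_x/m\rfloor$ or $\mathbb 1\{N_x\ge m\}$. By Jensen's inequality,
$$\mathbb E\exp\Big(-\sum_xh_xM_x/4\Big)\le\prod_x(\mathbb E e^{-M_x})^{h_x/4}.$$
Markov's inequality completes the proof. ∎

*DF and OF.* Let $\pi^*\in\Pi$ satisfy $\Delta_2(\pi^*)\le t$. On the event (A.4), antisymmetry gives
$$\Gamma(\pi^*)=\max_\pi\{-T(\pi,\pi^*)\}\le C_1D(\pi^*)+C_1\kappa_\xi. \tag{A.6}$$
Every $\hat\pi\in\hat\Pi$ satisfies $T(\hat\pi,\pi^*)\le\Gamma(\hat\pi)\le\Gamma(\pi^*)+\kappa$. A second use of (A.4) yields
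$$c_1D(\hat\pi)\le2C_1\{D(\pi^*)+\kappa_\xi\}+\kappa.$$

Put $\Sigma(\pi)=\sum_x\min(\lambda_x,\lambda_x^m)g_\pi(x)^2$. Apply Lemma 2 to each $\pi\in\Pi$, with $v+\xi$ in place of $\xi$. With probability at least $1-5e^{-\xi}$,
$$\Sigma(\hat\pi)\le C\{D(\pi^*)+\kappa_\xi+\kappa\}.$$
Integrating over $\xi$ and using $\mathbb E D(\pi^*)\le nt$, we obtain
$$\mathbb E\,\Sigma(\hat\pi)\le C(nt+\sqrt{vK}+v+\kappa). \tag{A.7}$$
Hölder's inequality on the profiles with $\lambda_x\le1$, together with $\sum_xg_\pi(x)^2\le4k$, gives for every $\pi$
$$n\Delta_2(\pi)=\sum_x\lambda_xg_\pi(x)^2\le\Sigma(\pi)+(4k)^{1-1/m}\,\Sigma(\pi)^{1/m}. \tag{A.8}$$

Take $\kappa=0$. If $v\le K$, then $v\le\sqrt{vK}\le k$, and (A.7), (A.8) and Jensen's inequality give $\mathbb E\Delta_2(\hat\pi)\le C\rho_m(t,v)$. If $v>K$, then $n<v<k$ and $\rho_m(t,v)=1$, so the bound is trivial.

For Remark 1, a slack $\kappa=C_1\kappa_\xi$ with fixed $\xi$ changes (A.7) only by a constant factor. Every fair policy has $D=0$, and $\Gamma\ge0$ because $T(\pi,\pi)=0$. So (A.6) places every fair policy in $\hat\Pi$.

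*DF+.* Here $t=0$, so $g_{\pi^*}(x)=0$ at every observed profile. At these profiles, $g_\pi(x)=\{\pi(1\mid x)-\pi^*(1\mid x)\}\tau(x)$. By (2), each term of $T^+(\pi,\pi^*)$ has conditional mean at least $\eta^B|g_\pi(x)|\ge\eta^Bg_\pi(x)^2/2$. There are at most $K$ bounded, conditionally independent terms. Hoeffding's inequality bounds the deviations by $C\kappa_\xi$ for all $\pi$, with probability at least $1-e^{-\xi}$.

Let $m'\le2B$ be the DF order. Since $\lfloor N_x/B\rfloor\le2\lfloor N_x/m'\rfloor+\mathbb 1\{N_x\ge B\}$, adding (A.4) gives
$$(T+T^+)(\pi,\pi^*)\ge c\sum_x\lfloor N_x/B\rfloor\,g_\pi(x)^2-C\kappa_\xi .$$
The argument for DF used only antisymmetry and comparisons against $\pi^*$. It therefore applies with $m=B$.

*AU.* Take $\xi=5$ and reject when $T_0>C_2(nt+\sqrt K)$. Under the null, $D(\pi)\le10nt$ with probability at least $0.9$. So Lemma 1 gives level at most $1/4$ for large $C_2$. On the events of Lemmas 1 and 2, which together have probability above $3/4$, acceptance implies $\Sigma(\pi)\le C(nt+\sqrt K)$. By (A.8), this implies $\Delta_2(\pi)\le C\rho_m(t,1)$. ∎

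### A.3 Proof of the Lower Bounds in Theorems 1 and 2

Take $\mu_\theta$ and $\pi^\theta$ from Proposition 1, and set $v=1$ for AU. Split profiles $1,\dots,k-1$ into $v$ regions of size at most $2k/v$. For $\boldsymbol\theta\in\{0,1\}^v$, let $\pi_{\boldsymbol\theta}$ equal $\pi^{\theta_i}$ on region $i$ and $\pi^0$ at profile $k$. These policies form $\Pi$.

We construct a random distribution $P$. Draw $\boldsymbol\theta$ uniformly. Each profile $x$ in region $i$ then independently receives an intensity $\Lambda_x$ and a type from $M_{\theta_i}$, where
$$M_\theta=\tfrac12\,\delta_\lambda\otimes\mu_\theta+\tfrac12M_\theta'.$$
The number $\lambda\in(0,1]$ and the probability measures $M_\theta'$ are chosen below. Call a profile *light* if it is drawn from the first component. Profile $k$ has intensity $2n$ and type $(u^\circ,0)$, where $u^\circ$ is uniform. Set $p_x=\Lambda_x/\Lambda_+$, where $\Lambda_+=\sum_x\Lambda_x\ge2n$.

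Let $\mathsf P_\theta$ be the law of a sequence of $\mathrm{Poisson}(\Lambda)$ observations from one profile drawn from $M_\theta$. Write $\mathsf H^2=\sum(\sqrt{\mathsf P_0}-\sqrt{\mathsf P_1})^2$.

**Lemma 3 (Reduction).** There is $c_*>0$ with the following property. Suppose that $n,k\ge n_0$ and

- (i) $\mathsf H^2\le v/(200k)$;
- (ii) $k\int\Lambda\,dM_\theta\le n$ for $\theta=0,1$;
- (iii) $k\int\Lambda\,(z_{\pi^\theta}\cdot f)^2dM_\theta\le c_*nt$ for $\theta=0,1$, or only for $\theta=0$ in AU.

Then $\mathcal R(t)\ge ck\lambda/n$ for a learning task, and $\mathcal A(t)\ge ck\lambda/n$ for AU.

*Proof.* Draw $N_x\sim\mathrm{Poisson}(\Lambda_x)$ observations from each profile, independently, and arrange all $N$ of them in random order. Given $P$ and $N\ge n$, the first $n$ are an i.i.d. sample from $P$. Apply the procedure to them, and return a fixed answer if $N<n$.

Each of the following events has probability at most $c_*$:
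$$\{N<n\},\qquad\{\Lambda_+>3n/c_*\},\qquad\{\Delta_2(\pi_{\boldsymbol\theta})>t\}. \tag{A.9}$$
The first bound holds for large $n_0$. The other two follow from (ii), (iii) and Markov's inequality, the last one given $\theta=0$ in AU. Squared Hellinger distance is subadditive over products, so by (i), flipping one bit $\theta_i$ changes the law of the data by at most $1/10$ in total variation.

*Learning.* Let $\mathcal L=\lambda\sum_{x\text{ light}}g_{\hat\pi}(x)^2$. Then $\mathcal L\le4k\lambda$ and $\mathcal L\le\Lambda_+\Delta_2(\hat\pi)$.

Fix $x$ in region $i$. Let $\hat z_x$ be the contrast that the procedure returns at $x$ when all observations from profile $x$ are deleted. Given $\boldsymbol\theta$, it is independent of everything drawn at $x$, and it equals the actual output when $N_x=0$. With $\psi_\theta(z)=\int(z\cdot f)^2d\mu_\theta$, it follows that
$$\mathbb E\big[\mathbb 1\{x\text{ light}\}g_{\hat\pi}(x)^2\mid\boldsymbol\theta\big]\ge\frac1{2e}\,\mathbb E\big[\psi_{\theta_i}(\hat z_x)\mid\boldsymbol\theta\big].$$
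The laws of $\hat z_x$ for $\theta_i=0$ and $\theta_i=1$ share mass at least $9/10$, and $\psi_0+\psi_1\ge c_0$. Averaging over $\boldsymbol\theta$ and summing over $x$ gives $\mathbb E\mathcal L\ge c_2k\lambda$, where $c_2$ depends only on $c_0$.

Take $c_*\le c_2/24$. The events (A.9) then contribute at most $c_2k\lambda/2$ to $\mathbb E\mathcal L$. Outside them, $P$ belongs to the model defining $\mathcal R(t)$, and $\Delta_2(\hat\pi)\ge c_*\mathcal L/(3n)$. This proves the claim.

*Audit.* Take $c_*=1/20$. Given $\theta=1$, Chebyshev's inequality shows that $\sum_{x\text{ light}}g_{\pi^0}(x)^2\ge ck$ with probability at least $1-c_*$. Hence $\Delta_2(\pi^0)\ge c'k\lambda/n$ with probability at least $1-2c_*$. A test valid at this separation would have error probabilities for $\theta$ that sum to at most $1/2+5c_*<9/10$. This contradicts the total variation bound. ∎

*Proof of the lower bound in Theorem 1.* Let $M_\theta'$ give type $(u^\circ,0)$, with intensity $1$ with probability $K/k$ and intensity $0$ otherwise. Take
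$$\lambda=c_3\min\{n/k,\ (vK/k^2)^{1/(2m)}\},\qquad c_3\le1.$$
Condition (ii) holds, and (iii) holds with $t=0$.

There are $(4L)^i$ observation sequences of length $i$. Under both laws, each has probability at least $K(4L)^{-i}/(2ek\,i!)$. Its two probabilities are equal if $i<m$, by Proposition 1(a). Otherwise they differ by at most $\lambda^i/i!$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$,
$$\mathsf H^2\le\frac{2ek}K\sum_{i\ge m}\frac{(4L\lambda)^{2i}}{i!}\le\frac{Ck\lambda^{2m}}K\le Cc_3^{2m}\,\frac vk.$$
So (i) holds for small $c_3$. Lemma 3 applies, and $k\lambda/n=c_3\rho_m(0,v)$. ∎

*Proof of the lower bound in Theorem 2.* We write the argument for $\mathcal R$; it is the same for $\mathcal A$. First, $\mathcal R(t)\ge\mathcal R(0)$. Second, $\mathcal R(t)\ge t$, because every policy has $\Delta_2=t$ when $f_{(s,a)}\equiv s\sqrt t$. If $t>k/n$, then $(k/n)(nt/k)^{1/m}\le t$. It therefore remains to show that, for $0<t\le k/n$,
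$$\mathcal R(t)\ge c_\gamma k^{-\gamma}\min\{1,(k/n)(nt/k)^{1/m}\}. \tag{A.10}$$

Choose an integer $r\ge m$ with $1/(r+1)\le\gamma$, and put
$$\bar\lambda=k^{-1/(r+1)},\qquad\lambda=c_4\bar\lambda\min\{n/k,(nt/k)^{1/m}\},\qquad c_4\le1.$$
Take nodes $a_i=i\bar\lambda/(r-m+1)$ for $1\le i\le r-m+1$, and let $\mathsf L_i$ be their Lagrange basis polynomials. Define the signed measure
$$\sigma=\sum_ie^{a_i-\lambda}(\lambda/a_i)^m\,\mathsf L_i(\lambda)\,\delta_{a_i}.$$
Interpolation is exact up to degree $r-m$, so
$$\int\Lambda^je^{-\Lambda}d\sigma(\Lambda)=\lambda^je^{-\lambda}\qquad\text{for }m\le j\le r. \tag{A.11}$$
Because $\lambda\le\bar\lambda$, we have $|\mathsf L_i(\lambda)|\le C_r$. The total variation of $\sigma$ therefore satisfies
$$\|\sigma\|\le C_r(\lambda/\bar\lambda)^m\le C_rc_4^m\min\{1,\ n/k,\ nt/k\}.$$

For small $c_4$, let $M_\theta'$ equal $\sigma^+\otimes\mu_{1-\theta}+\sigma^-\otimes\mu_\theta$, with the remaining mass at intensity $0$ and type $(u^\circ,0)$. Then
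$$M_0-M_1=\tfrac12(\delta_\lambda-\sigma)\otimes(\mu_0-\mu_1).$$
The laws $\mathsf P_0$ and $\mathsf P_1$ agree on sequences of length below $m$, by Proposition 1(a). They agree on lengths $m,\dots,r$, by (A.11). A $\mathrm{Poisson}(\Lambda)$ variable exceeds $r$ with probability at most $\Lambda^{r+1}$, so
$$\mathsf H^2\le\|\mathsf P_0-\mathsf P_1\|_1\le\lambda^{r+1}+\|\sigma\|\bar\lambda^{r+1}\le(c_4+\|\sigma\|)/k.$$
The left sides of (ii) and (iii) are at most $k(\lambda+\|\sigma\|)/2$ and $2k\|\sigma\|$. All three conditions thus hold when $c_4$ is small in terms of $r$. Lemma 3 gives (A.10). ∎

### A.4 Proof of Theorem 3

Let $h_0=(v/n^m)^{1/\{4\beta+(m-1)d\}}$ and $h=1/\lceil1/h_0\rceil$. Partition $[0,1]^d$ into $k=h^{-d}$ cubes of side $h$. The condition on $v$ gives $k\ge n$. Also,
$$K_0:=k(n/k)^m\asymp vh^{-4\beta}.$$
We must show that the rate is $t+h^{2\beta}$.

*Upper bound.* Use one batch from each cube that has at least $m$ observations, namely its first $m$. Evaluate the contrasts and block lists at the covariate $X_{(1)}$ of the first observation in the batch. Evaluate each $\omega_j$ at the covariate of the observation concerned. Define $T$ and $\hat\pi$ as before, with $\kappa=0$.

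Given the covariates in the batch, (2) still holds, except that each $u_{b_i}$ is evaluated at its own covariate and $z\cdot f$ is replaced by $z\cdot f(X_{(1)})$ plus an error of at most $2h^\beta$. As in (A.5), the conditional mean of the cube's contribution to $T(\pi,\pi')$ is at least
$$cg_\pi(X_{(1)})^2-Cg_{\pi'}(X_{(1)})^2-Ch^{2\beta}.$$

Now condition only on which cube contains each observation. The contributions of the cubes are independent and bounded. Let $\hat K$ be the number of cubes used, and redefine
$$D(\pi)=\sum_{\mathcal C\text{ used}}\mathbb E\{g_\pi(X)^2\mid X\in\mathcal C\},\qquad\kappa_\xi=\hat Kh^{2\beta}+\sqrt{(v+\xi)\hat K}+v+\xi .$$
Hoeffding's inequality gives (A.4) with these definitions. Hence $D(\hat\pi)\le C\{D(\pi^*)+\kappa_\xi\}$ on that event.

Each cube has probability $p_{\mathcal C}\asymp1/k$. By Lemma 2, with probability at least $1-e^{-\xi}$,
$$D(\pi)\ge cK_0\Delta_2(\pi)-C(v+\xi)\qquad\text{for all }\pi\in\Pi.$$
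A cube is used with probability at most $(np_{\mathcal C})^m\le CK_0p_{\mathcal C}$. So $\mathbb E D(\pi^*)\le CK_0t$ and $\mathbb E\hat K\le CK_0$. Integrating over $\xi$ gives
$$\mathbb E\Delta_2(\hat\pi)\le C\big(t+h^{2\beta}+\sqrt{v/K_0}+v/K_0\big)\le C(t+h^{2\beta}).$$

For AU, the conditional mean of a cube's contribution lies between $cg_\pi^2-Ch^{2\beta}$ and $Cg_\pi^2+Ch^{2\beta}$. The same bounds and Markov's inequality show that, with probability at least $3/4$,
$$c\Delta_2(\pi)-Ch^{2\beta}\le T_0/K_0\le C\{\Delta_2(\pi)+h^{2\beta}\}.$$
Thresholding $T_0/K_0$ at $C(t+h^{2\beta})$ gives the required test.

*Lower bound.* The bound $t$ follows as in Section A.3, so let $t=0$. Replace $\mu_\theta$ by the following mixture. With probability $1/2$, draw $(u,f)$ from $\mu_\theta$ and multiply $f$ by a random sign. Otherwise, draw $u$ from its marginal under $\mu_{1-\theta}$ and set $f=0$. Proposition 1 still holds, with $c_0$ halved. In addition, the two marginals of $u$ now coincide, and $f$ is symmetric given $u$.

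Let $X$ be uniform. Split the cubes into $v$ regions of at most $2k/v$ cubes, and define $\Pi$ as before. In each cube of region $i$, independently draw $(u,f)\sim\mu_{\theta_i}$. On that cube, use block probabilities $u$ and regression function $\varepsilon\varphi(x)f$. Here $\varepsilon\le1/2$ is a constant, and $\varphi(x)$ is the $\beta$th power of the sup-norm distance from $x$ to the boundary of its cube. Assumptions 2.1 and 4.1 hold, and $\pi_{\boldsymbol\theta}$ is outcome fair (for $\theta=0$ in AU).

Draw a $\mathrm{Poisson}(2n)$ sample. Given $i$ covariates $x_1,\dots,x_i$ in one cube, a sequence of arms and outcomes has probability
$$\int\prod_{l=1}^iu_{b(j_l)}\,\omega\,\frac{1+\varepsilon y_l\varphi(x_l)f_{j_l}}2\ d\mu_\theta .$$
For $i<m$, this does not depend on $\theta$, by Proposition 1(a). For every $i$, it is at least $(\eta/4)^i$. Its terms of degree zero and one in $f$ do not depend on $\theta$, so its two values differ by at most $2\varepsilon^2h^{2\beta}$. The squared Hellinger distance for one cube is therefore at most
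$$\sum_{i\ge m}\frac{(2n/k)^i}{i!}\Big(\frac{16L}\eta\Big)^i\,4\varepsilon^4h^{4\beta}\le C\varepsilon^4h^{4\beta}(n/k)^m\le C\varepsilon^4\,\frac vk .$$
For small $\varepsilon$, flipping one bit thus changes the law of the data by at most $1/10$ in total variation.

Each cube is empty with probability at least $e^{-2}$. Apply the deletion argument of Lemma 3 to the cube containing $x$, and integrate over $x$. This gives
$$\mathbb E\Delta_2(\hat\pi)\ge c\varepsilon^2\int\varphi^2\ge c\varepsilon^2h^{2\beta}.$$
Every policy has $\Delta_2\le4\varepsilon^2h^{2\beta}$ under this prior. So for large $n_0$, the event that the Poisson sample has fewer than $n$ points contributes at most half of this bound.

For AU, $\Delta_2(\pi^0)=0$ when $\theta=0$. When $\theta=1$, Chebyshev's inequality over the $k\ge n$ cubes gives $\Delta_2(\pi^0)\ge c\varepsilon^2h^{2\beta}$ with probability tending to one. We conclude as in Lemma 3. ∎

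### A.5 Proof of Theorem 4

Scale $F$ so that $|F|\le2$ on the simplex. Each monomial of $F$ is the probability of a particular sequence of $\deg F$ observations. Thus $F(q)$ has a bounded unbiased estimate based on $\deg F$ observations. Use it in both halves of a batch of size $m=2\deg F$. The audit argument of Section A.2, with $g_\pi(x)$ replaced by $F\{q(x)\}$, gives the upper bound.

For the lower bound, we first show that $F$ divides any polynomial $G$ that vanishes on the zero set of $F$ near $q^\circ$. Suppose that $\partial_1F(q^\circ)\ne0$. The zero set is then locally a graph over an open set of the remaining coordinates. If $F$ did not divide $G$, Gauss's lemma would make them coprime as polynomials in $q_1$ over the field of rational functions of the other coordinates. Some polynomial combination of $F$ and $G$ would then be a nonzero polynomial in those coordinates alone. It would vanish on an open set, which is impossible.

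Let $\mathcal V$ be the space of homogeneous polynomials of degree $m-1$, and let $Z$ be the zero set of $F$ in the simplex. Suppose that $Q\in\mathcal V$ is nonnegative on $Z$ and nonpositive on the simplex. By homogeneity, $Q$ and $\nabla Q$ vanish on the zero set of $F$ near $q^\circ$. The previous paragraph gives $Q=FG$. On that zero set, $\nabla Q=G\nabla F$, so $F$ also divides $G$. Since $\deg Q<2\deg F$, we conclude that $Q=0$.

Step 3 of Section A.1 now gives probability measures $\mu_0$ on $Z$ and $\mu_1$ on the simplex whose moments agree up to degree $m-1$, with $\int F^2d\mu_1>0$. Apply the audit part of Lemma 3 and the construction for Theorem 1, using $q^\circ$ in place of the type $(u^\circ,0)$. All entries of $q^\circ$ are positive, so the bound on $\mathsf H^2$ changes only by a constant. This gives the lower bound $c\rho_m(0,1)$. ∎
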